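# Coherent matrix apportionment methods and ordered groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

A matrix apportionment method turns weight matrices of all sizes, zero weights admitted, into integer matrices with prescribed row and column sums. We determine all methods that are anonymous, balanced, and coherent. They are exactly the scaling methods whose row and column multipliers come from a totally ordered group. No continuity, monotonicity, or homogeneity is assumed. After normalization the group is unique, and it need not be commutative. It is commutative if and only if the method commutes with transposition, and if and only if the method minimizes a separable convex function on every finite set of weights and house sizes. For real weights we deduce a matrix counterpart of the Coherence Theorem of Balinski and Young: the methods that are in addition exact, complete, pervious, and homogeneous are indexed by a signpost sequence and one real exponent. The exponent zero gives the biproportional divisor methods.

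Short title: Coherence and ordered groups.

Key words. Biproportional rounding – Consistency – Ordered group – Separable convex integer optimization – Tie-and-transfer algorithm

## 1 Introduction

A *weight matrix* is a $k\times\ell$ matrix $W=(w_{i,j})$, $k,\ell\ge1$, with entries in $T\cup\{0\}$, where $T$ is a fixed nonempty set of nonzero weights. In elections one takes $T=(0,\infty)$, but up to Section 5 the set $T$ needs no structure. The rows $R_1,\dots,R_k$ and the columns $C_1,\dots,C_\ell$ form the set $V$ of *lines*, and $E=\{(i,j):w_{i,j}\ne0\}$ is the set of *cells*.

Each $t\in T$ comes with an upper bound $\mu(t)\in\{1,2,\dots\}\cup\{\infty\}$. A *seat matrix* for $W$ is an integer matrix $x$ that vanishes outside $E$ and satisfies $0\le x_e\le\mu(w_e)$ for $e\in E$. It is *feasible* for a vector $b=(r_1,\dots,r_k,c_1,\dots,c_\ell)$ of nonnegative integers, the *margins*, if

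$$x_{i,+}=r_i\quad\forall\,i,\qquad x_{+,j}=c_j\quad\forall\,j. \tag{1.1}$$

When a feasible matrix exists we call $(W,b)$ a *problem*, with house size $h=\sum_i r_i$.

A *method* $M$ assigns to every problem a nonempty set $M(W,b)$ of feasible matrices, its *solutions*. A seat matrix is *fair* for $W$ if it is a solution for its own margins. We study the following three properties.

*Anonymity.* Permuting the rows, or the columns, of a problem permutes its solutions in the same way.

*Balancedness.* If two columns have identical weights and equal sums, then in every solution their entries in any one row differ by at most one.

*Coherence.* Every submatrix of a fair matrix is fair for the corresponding submatrix of $W$ (*restriction*). If it is replaced by another fair submatrix with the same margins, the whole matrix stays fair (*substitution*).

Coherence is the uniformity axiom of Balinski and Demange (1989a). Two classes of methods with these properties are familiar.

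**Separable convex methods**

For $t\in T$ let $f_t$ be a real function with strictly increasing increments $\Delta f_t(n)=f_t(n)-f_t(n-1)$. With $f_e=f_{w_e}$, let $M(W,b)$ be the set of optimal solutions to

$$\text{minimize}\quad F(x)=\sum_{e\in E}f_e(x_e)\quad\text{over all feasible }x. \tag{1.2}$$

This is the matrix apportionment problem of Gaffke and Pukelsheim (2007), who develop its duality theory and its algorithms. □

**Biproportional divisor methods**

Let $T=(0,\infty)$ and $\mu=\infty$. By a *signpost sequence* we mean real numbers $d(1),d(2),\dots$ with

$$d(1)>0,\qquad n-1\le d(n)\le n,\qquad \frac{d(n)}n<\frac{d(m+1)}m\qquad\forall\,m,n\ge1. \tag{1.3}$$

Put $d(0)=0$. A feasible $x$ is a solution if there are multipliers $\rho_i,\gamma_j>0$ such that

$$d(x_{i,j})\le\rho_i\,w_{i,j}\,\gamma_j\le d(x_{i,j}+1)\qquad\forall\,(i,j)\in E. \tag{1.4}$$

This is the case $\Delta f_w(n)=\log(d(n)/w)$ of (1.2), cf. Gaffke and Pukelsheim (2008). □

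We ask whether multipliers and separable objective functions are merely convenient devices, or whether the three properties force them. Multipliers are forced: a method is anonymous, balanced, and coherent if and only if it is defined by inequalities like (1.4) in a totally ordered group (Theorem 4.1). An objective function is not forced, because the group may be noncommutative. The format (1.2) is available on all finite sets of weights and house sizes precisely when the method commutes with transposition (Theorem 5.1).

For real weights, the further properties of exactness, completeness, and perviousness make the group the real line (Theorem 6.1). If a common factor in all weights is also irrelevant, only a signpost sequence and one real exponent remain to be chosen (Theorem 6.2).

For vector problems the corresponding theory is classical. Balinski and Young (1982) relate coherent methods to rank-index methods, and their Coherence Theorem singles out the divisor methods; see also Palomares, Pukelsheim, and Ramírez (2016), and Young (1987) for divisible goods. There it suffices to rank the claims to seats. In a matrix a seat can only move around a cycle, so claims must be composed as well as ranked.

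Balinski and Demange (1989a) characterize the biproportional divisor methods on problems whose margins are confined to intervals. Besides uniformity, exactness, and completeness they assume relevance, monotonicity, and a homogeneity axiom for individual rows and columns, from which the multipliers arise. Cembrano, Correa, Díaz, and Verdugo (2024) treat real-valued arrays of higher dimension along these lines.

For divisible flows, consistent rules are studied by Moulin and Sethuraman (2013) and by Moulin (2017), who obtains separable convex minimization under additional assumptions. Csiszár (1991) derives separable criteria, and a family of power divergences, for real vectors under general linear constraints. Assignment problems over ordered commutative semigroups go back to Burkard, Hahn, and Zimmermann (1977). We know of no earlier classification of coherent integer matrix methods. Our proofs use zero weights and matrices of unbounded size, and we make no assertion about methods defined on smaller domains.

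Section 2 introduces scaling over an ordered group. Section 3 extracts a group from a given method, and Section 4 shows that this group governs all problems. Sections 5 and 6 treat the commutative case and the case of real weights. Section 7 gives two noncommutative examples.

## 2 Scaling methods over an ordered group

An *ordered group* is a group $G$ with a total order such that $g\le g'$ implies $g_1gg_2\le g_1g'g_2$ for all $g_1,g_2\in G$. Inversion reverses the order. Inequalities may be multiplied, and the product inequality is strict as soon as one of its factors is.

A *claim* is a pair $(t,n)$ with $t\in T$ and an integer $1\le n\le\mu(t)$. It stands for the $n$-th seat of a cell of weight $t$. A *signpost map* assigns to each claim an element $s(t,n)\in G$, strictly increasing in $n$. We put $s(t,0)=-\infty$, and $s(t,\mu(t)+1)=+\infty$ if $\mu(t)$ is finite.

Multipliers $\pi=(\pi_v)_{v\in V}\in G^V$ are said to *fit* a seat matrix $x$ if

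$$s(w_e,x_e)\le q_e\le s(w_e,x_e+1),\quad\text{where } q_e=\pi_{R_i}^{-1}\pi_{C_j},\qquad\forall\,e=(i,j)\in E. \tag{2.1}$$

The *scaling method* $M_s$ selects the feasible matrices that are fitted by some multipliers.

With a seat matrix $x$ we associate a directed graph $\mathcal D(x)$ on $V$ whose arcs carry *gains* in $G$ (for gain graphs cf. Zaslavsky (1989)). A cell $e=(i,j)$ contributes

- an arc $R_i\to C_j$ with gain $s(w_e,x_e+1)$, if $x_e<\mu(w_e)$;
- an arc $C_j\to R_i$ with gain $s(w_e,x_e)^{-1}$, if $x_e>0$.

An arc $v\to v'$ with gain $g$ has the *reduced gain* $\pi_v\,g\,\pi_{v'}^{-1}$, and it is *tight* if this equals $1$. Condition (2.1) says that all reduced gains are at least $1$.

The gain of a directed cycle is the product of its gains in the order of traversal. It is conjugate to the product of the reduced gains. Changing the starting point also conjugates it, so its comparison with $1$ is unambiguous.

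To *transfer* along a simple directed path or cycle is to add a seat for each arc from a row to a column, and to remove one for each arc from a column to a row. A transfer along tight arcs preserves (2.1).

The first lemma shows that $M_s$ is a method. Its proof is the tie-and-transfer algorithm of Balinski and Demange (1989b), in the general form of Gaffke and Pukelsheim (2007, Section 7). We only have to observe that commutativity is not needed.

**Lemma 2.1** *For every problem $(W,b)$ the set $M_s(W,b)$ is nonempty.*

**Proof.** We maintain a seat matrix $x$ whose margins do not exceed $b$, and multipliers that fit it. Start with $x=0$, $\pi_{R_i}=1$, and $\pi_{C_j}=\min\{s(w_{i,j},1):(i,j)\in E\}$, taking $\pi_{C_j}=1$ for a column without cells.

If $x$ is not yet feasible, choose a row whose sum is too small. Let $U$ be the set of lines reachable from it along tight arcs. If $U$ contains a column whose sum is too small, transfer along a tight path to that column. This raises the total number of seats by one.

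Otherwise some arc of $\mathcal D(x)$ leaves $U$. To see this, let $y$ be feasible and $z=y-x$. Then

$$0<\sum_{R_i\in U}z_{i,+}-\sum_{C_j\in U}z_{+,j}=\sum_{R_i\in U,\ C_j\notin U}z_{i,j}-\sum_{R_i\notin U,\ C_j\in U}z_{i,j}.$$

So the first sum on the right has a positive term or the second has a negative term, and either one gives an arc leaving $U$.

Let $\varepsilon>1$ be the least reduced gain of an arc leaving $U$, and replace $\pi_v$ by $\varepsilon^{-1}\pi_v$ for $v\in U$. A reduced gain $g$ becomes $\varepsilon^{-1}g\varepsilon$ inside $U$, $\varepsilon^{-1}g$ on arcs leaving $U$, and $g\varepsilon$ on arcs entering $U$. Hence the new multipliers fit $x$, and the reachable set grows. After at most $k+\ell$ such updates a transfer occurs, and after $h$ transfers $x$ is feasible. □

**Theorem 2.2** *Let $x$ and $y$ be feasible for $(W,b)$, and let $\pi$ fit $y$. The following conditions are equivalent:*

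(i) *$x\in M_s(W,b)$.*

(ii) *Every directed cycle of $\mathcal D(x)$ has gain at least $1$.*

(iii) *$\pi$ fits $x$.*

*They imply $|x_e-y_e|\le1$ for all $e\in E$. Moreover, $M_s$ is anonymous, balanced, and coherent.*

**Proof.** The implications (iii) ⟹ (i) ⟹ (ii) are clear.

(ii) ⟹ (iii). Direct each cell from its row to its column if $x_e>y_e$, and the other way if $x_e<y_e$. Since $x-y$ has zero margins, the numbers $|x_e-y_e|$ form a circulation. So every directed cell lies on a directed cycle. Such a cycle belongs to $\mathcal D(y)$, and its reverse belongs to $\mathcal D(x)$.

Let $g_1,\dots,g_m$ be its gains in $\mathcal D(y)$, and let $\tilde g_1^{-1},\dots,\tilde g_m^{-1}$ be the gains of the reversed arcs in $\mathcal D(x)$. The pair $(g_\nu,\tilde g_\nu)$ belonging to a cell $e$ is

$$\big(s(w_e,y_e+1),\ s(w_e,x_e)\big)\ \text{ if }x_e>y_e,\qquad \big(s(w_e,y_e)^{-1},\ s(w_e,x_e+1)^{-1}\big)\ \text{ if }x_e<y_e.$$

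Thus $g_\nu\le\tilde g_\nu$, with equality only if $|x_e-y_e|=1$. Since $\pi$ fits $y$, and by (ii),

$$1\le g_1\cdots g_m\le\tilde g_1\cdots\tilde g_m\le1.$$

Therefore all arcs of the cycle are tight in $\mathcal D(y)$, and $|x_e-y_e|=1$ on the cycle. So $q_e=s(w_e,\max\{x_e,y_e\})$ whenever $x_e\ne y_e$, and $\pi$ fits $x$.

Anonymity of $M_s$ is clear. Interchanging two columns with identical weights and equal sums turns a solution into a solution, so the bound $|x_e-y_e|\le1$ gives balancedness. Multipliers that fit a matrix restrict to multipliers that fit a given submatrix. By (iii) these fit every other fair submatrix with the same margins. This proves coherence. □

Fix a reference weight $u\in T$ and write $o=(u,1)$. A signpost map is *normalized* if $s(o)=1$ and its values generate $G$.

Every scaling method has a normalized signpost map. Indeed, multiplying all signposts and all column multipliers from the right by $s(o)^{-1}$ preserves (2.1). We may then pass to the subgroup generated by the signposts: Lemma 2.1 provides multipliers in that subgroup, and by Theorem 2.2 they fit all solutions.

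## 3 The group of a coherent method

We describe weight matrices by their bipartite graphs, all weights not mentioned being zero. For an anonymous method the numbering of the rows and of the columns is immaterial.

The *link* of a claim $a=(t,n)$ from a row $P$ to a row $Q$ is a path $P,C',R',C'',Q$ with three new lines. It has the following weights, and two seat assignments which we call its *states*.

| cell | $PC'$ | $C'R'$ | $R'C''$ | $C''Q$ |
|---|---|---|---|---|
| weight | $t$ | $u$ | $u$ | $u$ |
| state 0 | $n-1$ | $1$ | $0$ | $1$ |
| state 1 | $n$ | $0$ | $1$ | $0$ |

The link of the formal inverse $a^{-1}$ from $P$ to $Q$ is the link of $a$ from $Q$ to $P$, with the names of the two states interchanged.

A *word* $\omega$ is a nonempty finite sequence of claims and formal inverses of claims. No cancellation is performed. The word $\omega^{-1}$ is obtained by reversing $\omega$ and inverting each letter. The *chain* of $\omega$ from $P$ to $Q$ consists of the links of its letters, joined in series at new rows. It is in state 0, or 1, if all its links are. Chains have three properties.

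(P1) The inner lines have the same sums in both states, and no other seat assignment has these inner sums.

(P2) Passing from state 0 to state 1 gives one seat more to $P$ and one seat less to $Q$.

(P3) The chain of $\omega$ from $P$ to $Q$ is the chain of $\omega^{-1}$ from $Q$ to $P$, with the states interchanged.

For (P1), note that the single seat of $R'$ determines the state of a link, and that the sum of a joining row forces its two links into the same state.

Identifying $P$ with $Q$ gives the *ring* of $\omega$. Its two states have the same margins and are the only feasible matrices for these margins. A cyclic shift of $\omega$ changes neither the ring nor its states.

For a signpost map $s$, let $s(\omega)$ be the product of the values of the letters of $\omega$, where $s(a^{-1})=s(a)^{-1}$.

**Lemma 3.1** *Let $s$ be normalized. Under $M_s$, state 0 of the ring of $\omega$ is fair if and only if $s(\omega)\ge1$, and state 1 is fair if and only if $s(\omega)\le1$. If $s'$ is another normalized signpost map with $M_{s'}=M_s$, then an order-preserving isomorphism of their groups carries $s$ to $s'$.*

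**Proof.** Let $x$ be state 0. Directed cycles of length two in $\mathcal D(x)$ have gain above $1$. The only other directed cycle runs once around the ring in the direction of $\omega$, since a cell without seats blocks the opposite direction. As $s(o)=1$, its gain is $s(\omega)$. Theorem 2.2 gives the assertion for state 0, and (P3) gives it for state 1.

If $M_{s'}=M_s$, the rings of the words $\beta\alpha^{-1}$ show that $s(\alpha)\le s(\beta)$ is equivalent to $s'(\alpha)\le s'(\beta)$. So $s(\omega)\mapsto s'(\omega)$ is well defined and is the required isomorphism. □

For the rest of this section let $M$ be any anonymous, balanced, and coherent method. Guided by Lemma 3.1, we define for words $\alpha,\beta$

$$\alpha\preceq\beta\iff\text{state 0 of the ring of }\beta\alpha^{-1}\text{ is fair}.$$

We write $\alpha\sim\beta$ if $\alpha\preceq\beta$ and $\beta\preceq\alpha$.

**Lemma 3.2** *The relation $\sim$ is an equivalence relation. Its classes $[\omega]$ form an ordered group $G$ under concatenation and $\preceq$, with $[\omega]^{-1}=[\omega^{-1}]$. For the ring of a word $\omega$ with at least two letters,*

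$$\text{state 0 is fair}\iff[\omega]\ge1,\qquad\text{state 1 is fair}\iff[\omega]\le1. \tag{3.1}$$

**Proof.** **1.** By (P3), state 1 of the ring of $\beta\alpha^{-1}$ is state 0 of the ring of $\alpha\beta^{-1}$. One of the two states is fair, so $\alpha\preceq\beta$ or $\beta\preceq\alpha$. For $\alpha=\beta$ this shows:

$$\text{both states of the ring of }\alpha\alpha^{-1}\text{ are fair}. \tag{3.2}$$

**2.** Let $\alpha\preceq\beta$ and $\beta\preceq\gamma$. Join two rows $P,Q$ by three parallel chains, for $\alpha$, $\beta$, and $\gamma$. Let $x^\alpha$ have the first chain in state 1 and the other two in state 0, and define $x^\beta,x^\gamma$ likewise. By (P1) and (P2) these three matrices have the same margins, and no other matrix is feasible. So one of them is fair.

Deleting the inner lines of the third chain leaves the ring of $\beta\alpha^{-1}$. On it, $x^\alpha$ is state 0 and $x^\beta$ is state 1. Since $\alpha\preceq\beta$, substitution shows that $x^\alpha$ is fair if $x^\beta$ is. In the same way $x^\beta$ is fair if $x^\gamma$ is. Hence $x^\alpha$ is fair in every case. Restriction to the first and third chains gives $\alpha\preceq\gamma$. Thus $\preceq$ is a total preorder.

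**3.** Applying (3.2) to the word $\beta\gamma$ gives

$$\beta\gamma\gamma^{-1}\sim\beta. \tag{3.3}$$

The relations $\alpha\gamma\preceq\beta\gamma$ and $\alpha\preceq\beta\gamma\gamma^{-1}$ refer to the same state of the same ring. By (3.3), therefore, $\alpha\gamma\preceq\beta\gamma$ is equivalent to $\alpha\preceq\beta$. A cyclic shift shows that $\alpha\preceq\beta$ is equivalent to $\beta^{-1}\preceq\alpha^{-1}$. Combining the two facts, we obtain

$$\alpha\preceq\beta\iff\alpha\gamma\preceq\beta\gamma\iff\gamma\alpha\preceq\gamma\beta.$$

So the classes form a cancellative semigroup with a total order that is invariant on both sides. By (3.3) and cancellation, the class $[\gamma\gamma^{-1}]$ does not depend on $\gamma$ and is a right identity. Each $[\gamma]$ has the right inverse $[\gamma^{-1}]$. Hence $G$ is an ordered group. Writing $\omega=\beta\alpha^{-1}$ gives (3.1). □

Define $s(a)=[a]$ for every claim $a$. The next lemma is the only place where balancedness of $M$ enters.

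**Lemma 3.3** *The map $s$ is a signpost map, i.e., $s(t,n)<s(t,n+1)$ for $1\le n<\mu(t)$.*

**Proof.** **1.** Consider the $3\times2$ problem with weight rows $(t,t)$, $(u,u)$, $(u,u)$, row sums $2n,1,1$, and column sums $n+1,n+1$. By balancedness a solution has first row $(n,n)$. Its other rows are then $(1,0)$ and $(0,1)$, in some order. It follows that

$$\begin{pmatrix}n+1&n-1\\0&1\end{pmatrix}\ \text{ and }\ \begin{pmatrix}n-1&n+1\\1&0\end{pmatrix}\quad\text{are not fair for}\quad\begin{pmatrix}t&t\\u&u\end{pmatrix}. \tag{3.4}$$

For each of them has the margins of a submatrix of the solution, and substituting it would give an unbalanced solution.

**2.** Let $\omega=(t,n+1)(t,n)^{-1}$. The ring of $\omega$ consists of a row $P$ with weight $t$ in two columns $C_1,C_2$, and a path $Z$ from $C_1$ to $C_2$ with six cells of weight $u$ and inner sums $1$. In state 0 the row $P$ is $(n,n)$, and $Z$ contributes $(1,0)$ to the two columns. In state 1 the row $P$ is $(n+1,n-1)$, and $Z$ contributes $(0,1)$.

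Add a row $S$ with weight $u$ in $C_1$ and $C_2$. Let $x$ be state 0 together with the seats $(0,1)$ in $S$. Four matrices are feasible for the margins of $x$, since each of $Z$ and $S$ contributes $(1,0)$ or $(0,1)$. The two with equal contributions contain a submatrix from (3.4) and are not fair.

The other two differ only on the cycle formed by $Z$ and $S$. This cycle is the submatrix obtained by deleting $P$, and it is the ring of $oo^{-1}$. One of the two matrices is fair, and by (3.2) and substitution both are. In particular $x$ is fair.

By restriction, state 0 of the ring of $\omega$ is fair. State 1 is not, since substituting it into $x$ would produce equal contributions. Now (3.1) yields $[\omega]>1$. □

## 4 The representation theorem

So far the group describes $M$ only on rings. A cycle in a general weight matrix has chords, and restriction cannot remove them. We therefore enlarge the matrix so that each single cell lies on rings which are submatrices.

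**Theorem 4.1** *A method $M$ is anonymous, balanced, and coherent if and only if $M=M_s$ for a signpost map $s$ with values in an ordered group $G$. The map $s$ can be chosen normalized, and then the pair $(G,s)$ is unique up to an order-preserving isomorphism.*

**Proof.** Sufficiency and normalization were shown in Section 2, and uniqueness in Lemma 3.1. Let $M$ have the three properties, and take $G$ and $s$ from Lemmas 3.2 and 3.3. Throughout, "fair" refers to $M$.

Fix a problem $(W,b)$. By Lemma 2.1 the set $M_s(W,b)$ is nonempty. Let $x^*$ be any of its members, and let $\pi$ fit $x^*$. For each line $v$ choose a word $\omega_v$ with $[\omega_v]=\pi_v$.

**1.** We enlarge $W$ to a matrix $\widehat W$ by adding a row $O$ and, for each $v\in V$, two *feeders* from $O$ to $v$. All feeders have their own new inner lines.

- A feeder of $R_i$ is a chain of $\omega_{R_i}$ from $O$ to $R_i$.
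- A feeder of $C_j$ is a chain of $\omega_{C_j}$ from $O$ to a new row $Q$, together with a path $C_j,R',C'',Q$ of three cells of weight $u$. The path carries $(0,1,0)$ when the chain is in state 0, and $(1,0,1)$ when it is in state 1.

Feeders satisfy (P1). When a feeder passes from state 0 to state 1, its end $R_i$ loses a seat, or its end $C_j$ gains one.

Extend $x^*$ by putting, at every line, one feeder into state 0 and the other into state 1. Let $\widehat b$ be the margins of this matrix. Consider any $\widehat y$ feasible for $(\widehat W,\widehat b)$. Write $y$ for its submatrix on $W$, and $\delta_v$ for the sum of $y-x^*$ over the line $v$. The number of feeders in state 1 is $1+\delta_v$ at a row $v$, and $1-\delta_v$ at a column $v$. In particular $\delta_v\in\{-1,0,1\}$.

**2.** Let $\widehat y\in M(\widehat W,\widehat b)$ and $e=(i,j)\in E$, and let $q_e$ be as in (2.1). We claim:

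(a) If $y_e>0$ and $\delta_{R_i},\delta_{C_j}\ge0$, then $s(w_e,y_e)\le q_e$. In case of equality there is a member of $M(\widehat W,\widehat b)$ whose submatrix on $W$ is $y$ with $y_e$ lowered by one.

(b) If $y_e<\mu(w_e)$ and $\delta_{R_i},\delta_{C_j}\le0$, then $q_e\le s(w_e,y_e+1)$. In case of equality there is a member of $M(\widehat W,\widehat b)$ whose submatrix on $W$ is $y$ with $y_e$ raised by one.

Take one feeder of $R_i$ and one of $C_j$. The submatrix on their lines, including $O$, $R_i$, and $C_j$, has no cells other than $e$ and those of the two feeders. The cell $e$ and the path $C_j,R',C'',Q$ form a link from $R_i$ to $Q$. So the submatrix has the weights of the ring of

$$\omega=\omega_{R_i}\,(w_e,n)\,\omega_{C_j}^{-1},\qquad\text{where}\quad[\omega]=\pi_{R_i}\,s(w_e,n)\,\pi_{C_j}^{-1}.$$

In case (a) we can choose the feeder of $R_i$ in state 1 and that of $C_j$ in state 0. With $n=y_e$, the restriction of $\widehat y$ is then state 1 of this ring. By (3.1) we get $[\omega]\le1$, which is the asserted inequality. In case of equality state 0 is fair too, and substituting it lowers $y_e$ by one.

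In case (b) we can choose the feeder of $R_i$ in state 0 and that of $C_j$ in state 1. With $n=y_e+1$ the restriction is state 0, whence $[\omega]\ge1$. In case of equality we substitute state 1.

**3.** Choose $\widehat y\in M(\widehat W,\widehat b)$ so that $\sum_{e\in E}|y_e-x_e^*|$ is least. Suppose that $y_e>x_e^*$ and $\delta_{R_i},\delta_{C_j}\ge0$ for a cell $e=(i,j)$. By (a), (2.1), and Lemma 3.3,

$$s(w_e,y_e)\le q_e\le s(w_e,x_e^*+1)\le s(w_e,y_e).$$

So equality holds, and (a) produces a solution closer to $x^*$, a contradiction. The same argument applies to (b). Consequently,

$$y_e>x_e^*\ \Longrightarrow\ \min\{\delta_{R_i},\delta_{C_j}\}=-1,\qquad y_e<x_e^*\ \Longrightarrow\ \max\{\delta_{R_i},\delta_{C_j}\}=1. \tag{4.1}$$

Since all $|\delta_v|\le1$, it follows that

$$\sum_{v\in V}\delta_v^2=\sum_{e=(i,j)\in E}(y_e-x_e^*)(\delta_{R_i}+\delta_{C_j})\le0.$$

Thus all $\delta_v$ vanish, and (4.1) forces $y=x^*$. By restriction $x^*\in M(W,b)$. This proves $M_s(W,b)\subseteq M(W,b)$.

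**4.** Conversely, let $x\in M(W,b)$. Substitute $x$ for $x^*$ in the solution $\widehat y$ of step 3. The result lies in $M(\widehat W,\widehat b)$ and has $\delta_v=0$ for all $v$. So (a) and (b) show that $\pi$ fits $x$, whence $x\in M_s(W,b)$. □

We call the group of the normalized signpost map the *group of $M$*.

**Remark.** Every nontrivial ordered group $G$ of cardinality at most that of $T$ occurs. Choose a map $t\mapsto g_t$ of $T$ onto $G$ with $g_u=1$, and an element $g>1$, and put $s(t,n)=g_t\,g^{n-1}$. □

Several properties that were not assumed now follow.

**Corollary 4.2** *Let $M$ be anonymous, balanced, and coherent.*

(i) *Two solutions of a problem differ by at most one seat in every cell.*

(ii) *A fair matrix stays fair when its entries and their weights are set to zero on an arbitrary set of cells.*

(iii) *Let the problem $(W,b^+)$ arise from the problem $(W,b)$ by raising one row sum and one column sum by one. Then each member of $M(W,b)$ becomes a member of $M(W,b^+)$ by a transfer along a single path from that row to that column.*

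**Proof.** Part (i) is contained in Theorem 2.2, and (ii) is immediate from (2.1). For (iii), start the algorithm of Lemma 2.1 at the given solution and its multipliers. □

## 5 Separable convex optimization

A method *commutes with transposition* if transposing $W$ and interchanging the row sums with the column sums transposes the solutions.

**Theorem 5.1** *For an anonymous, balanced, and coherent method $M$ the following conditions are equivalent:*

(i) *The group of $M$ is commutative.*

(ii) *For every finite $T_0\subseteq T$ and every integer $H\ge1$ there are real functions $f_t$, $t\in T_0$, with strictly increasing increments, such that $M(W,b)$ is the set of optimal solutions to* (1.2)*, with $f_e=f_{w_e}$, for all problems with weights in $T_0\cup\{0\}$ and $h\le H$.*

(iii) *For every $W$ and every integer $H\ge1$ there are real functions $f_e$, $e\in E$, not necessarily convex, such that $M(W,b)$ is the set of optimal solutions to* (1.2) *for all problems $(W,b)$ with $h\le H$.*

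(iv) *$M$ commutes with transposition.*

(v) *$M$ commutes with transposition on $3\times3$ problems.*

**Proof.** Let $M=M_s$ with $s$ normalized. The implications (ii) ⟹ (iii) and (ii) ⟹ (iv) ⟹ (v) are clear.

(i) ⟹ (ii). Write $G$ additively and put $\Phi(x)=\sum_{e\in E}\sum_{n=1}^{x_e}s(w_e,n)$. Let $x$ and $y$ be feasible, and let $\pi$ fit $x$. By (2.1) and (1.1),

$$\Phi(y)-\Phi(x)\ge\sum_{e\in E}(y_e-x_e)\,q_e=0,$$

with equality if and only if $\pi$ fits $y$. By Theorem 2.2, therefore, $M(W,b)$ is the set of minimizers of $\Phi$.

Only finitely many claims $a=(t,n)$ have $t\in T_0$ and $n\le H$. For these we seek reals $\sigma(a)$ such that $\sum_a z_a\sigma(a)$ has the same sign as $\sum_a z_as(a)$, for all integer vectors $z$ with $\sum_a|z_a|\le2H$. This is a finite homogeneous system of equations and strict inequalities with integer coefficients.

If it had no solution, Motzkin's transposition theorem (cf. Schrijver (1986, Chapter 7)) would give a vanishing integer combination of the vectors of sign zero or plus, in which those of sign plus have nonnegative coefficients, not all zero. Evaluating it in $G$ would give $0>0$. So $\sigma$ exists.

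It is strictly increasing in $n$, and we continue it so beyond $H$. Put $f_t(n)=\sum_{m=1}^n\sigma(t,m)$. For $h\le H$ the differences $F(y)-F(x)$ and $\Phi(y)-\Phi(x)$ have the same sign, and (ii) follows.

(iii) ⟹ (i). Let $a,a'$ be claims. Form $W$ from three rows $P,Q,S$ and nine chains:

- from $P$ to $Q$, for the words $o,\ a,\ a'$;
- from $Q$ to $S$, for the words $o,\ a,\ a'$;
- from $P$ to $S$, for the words $a,\ a',\ aa'$.

Select words $\alpha,\beta,\gamma$, one from each list, and give the inner lines of the other six chains the sum zero. In this way the ring of $\alpha\beta\gamma^{-1}$ becomes a problem for $W$, and by coherence it keeps its fair states. Choose $H$ large enough for all these problems, and take $F$ from (iii).

Let $\varphi_1(\alpha)$, $\varphi_2(\beta)$, $\varphi_3(\gamma)$ be the changes of $F$ when the respective chain passes from state 0 to state 1. By Lemma 3.1 and (iii),

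$$s(\alpha)s(\beta)=s(\gamma)\iff\text{both states are fair}\iff\varphi_1(\alpha)+\varphi_2(\beta)=\varphi_3(\gamma).$$

The triples $(o,a,a)$, $(a,o,a)$, $(o,a',a')$, $(a',o,a')$ give

$$\varphi_1(a)-\varphi_2(a)=\varphi_1(o)-\varphi_2(o)=\varphi_1(a')-\varphi_2(a').$$

Together with the triple $(a,a',aa')$ we get $\varphi_1(a')+\varphi_2(a)=\varphi_1(a)+\varphi_2(a')=\varphi_3(aa')$. Hence $s(a')s(a)=s(a)s(a')$, and the generators of $G$ commute.

(v) ⟹ (i). For claims $a=(t,n)$ and $a'=(t',n')$ consider

$$W=\begin{pmatrix}0&t&u\\t&0&t'\\u&t'&0\end{pmatrix},\qquad x=\begin{pmatrix}0&n-1&1\\n&0&n'-1\\0&n'&0\end{pmatrix}. \tag{5.1}$$

Both the row sums and the column sums of $x$ are $n,\ n+n'-1,\ n'$. The only feasible matrices for these margins are $x$ and its transpose. By (v) both are fair.

In $\mathcal D(x)$ the cycle $R_1,C_2,R_3,C_1,R_2,C_3,R_1$ has the gain

$$s(a)\,s(a')^{-1}s(a)^{-1}s(a'). \tag{5.2}$$

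In the graph of the transpose of $x$, the reversed cycle has the inverse gain. By Theorem 2.2 the element (5.2) equals $1$, so $s(a)$ and $s(a')$ commute. □

The cancellation pattern used for (iii) ⟹ (i) is the Thomsen condition of measurement theory, cf. Krantz, Luce, Suppes, and Tversky (1971).

## 6 Real weights

Let $T=(0,\infty)$, $\mu=\infty$, and $u=1$. We consider four further properties.

*Exactness.* If $W$ is an integer matrix and $b$ its vector of margins, then $M(W,b)=\{W\}$.

*Completeness.* If $x$ is fair for $W^{(1)},W^{(2)},\dots$, and $W^{(m)}\to W$, where all these weight matrices have the same set of cells, then $x$ is fair for $W$.

*Perviousness.* For some $w_0>0$ the matrix $\begin{pmatrix}0&2\\1&0\end{pmatrix}$ is fair for $\begin{pmatrix}w_0&1\\1&1\end{pmatrix}$.

*Homogeneity.* $M(\lambda W,b)=M(W,b)$ for every real $\lambda>0$.

Perviousness says that first seats do not have absolute priority over second seats. Homogeneity concerns only a factor common to the whole matrix.

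**Theorem 6.1** *A method is anonymous, balanced, coherent, exact, complete, and pervious if and only if it selects, for all problems, the optimal solutions to* (1.2) *with $\Delta f_e(n)=\sigma(w_e,n)$, where the real function $\sigma(w,n)$ is continuous in $w$, strictly increasing in $n$, and satisfies*

$$\sigma(n,n)<\sigma(m,m+1)\ \text{ for all integers }m,n\ge1,\qquad\sigma(w_0,1)\ge\sigma(1,2)\ \text{ for some }w_0>0. \tag{6.1}$$

*The group of such a method is $(\mathbb R,+)$, and the method commutes with transposition.*

**Proof.** **1.** Let $M$ have the six properties, and write $M=M_s$ with $s$ normalized. By exactness, $x=\begin{pmatrix}m&n\\n&m\end{pmatrix}$ is the only solution for the weights $W=x$ and its own margins. The graph $\mathcal D(x)$ has a cycle with gain $\big(s(m,m+1)s(n,n)^{-1}\big)^2\ge1$. If this gain were $1$, all four arcs would be tight for multipliers fitting $x$, and a transfer would give a second solution. Hence $s(n,n)<s(m,m+1)$.

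The graph of the fair matrix in the definition of perviousness has a cycle with gain $s(w_0,1)s(1,2)^{-1}\ge1$. So $s$ satisfies (6.1) in $G$.

**2.** Give $G$ its order topology. Fix $n$ and $g\in G$, and choose a word $\omega$ with $s(\omega)=g^{-1}$. In the ring of $(w,n)\,\omega$ one weight varies with $w$, while the two states stay the same. By Lemma 3.1 and completeness, the sets $\{w:s(w,n)\ge g\}$ and $\{w:s(w,n)\le g\}$ are closed in $(0,\infty)$.

Thus $s(\cdot,n)$ is continuous. Its range $K_n$ is connected, and hence contains every element lying between two of its members. We have

$$s(1,1)<s(1,2)\le s(w_0,1),\qquad s(n,n)<s(1,2)\le s(1,n)\quad(n\ge2).$$

So every $K_n$ contains $s(1,2)$, and $K_1$ contains $1$. All signposts therefore lie in the connected component $K$ of $1$. Translations are homeomorphisms, whence $g^{-1}K\subseteq K$ for $g\in K$. So $K$ is a subgroup, and $K=G$.

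**3.** Let $g>1$. The set $U=\{g'\in G:g'<g^m\text{ for some }m\ge1\}$ is nonempty and open. If $g'\notin U$, then every element above $g'g^{-1}$ lies outside $U$. So $U$ is also closed, and $U=G$. This says that $G$ is archimedean.

By Hölder's theorem (cf. Fuchs (1963)), every archimedean ordered group is order-isomorphic to a subgroup of $(\mathbb R,+)$. Being nontrivial and connected, $G$ is all of $\mathbb R$. Writing $\sigma$ for $s$, the first paragraph of the proof of (i) ⟹ (ii) in Theorem 5.1 identifies $M$ with (1.2).

**4.** Conversely, let $\sigma$ be as stated. By the same paragraph the method is $M_\sigma$, so it is anonymous, balanced, and coherent. It is complete because $F(x)$ is continuous in the nonzero weights. It is pervious by the second part of (6.1).

For exactness choose a real $\theta$ with

$$\sigma(n,n)\le\theta\le\sigma(m,m+1)\qquad\forall\,m,n\ge1. \tag{6.2}$$

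If $W$ is integer, multipliers with $q_e=\theta$ for all $e$ fit $x=W$, and hence fit every solution. A second solution would exceed $W$ in one cell and fall below it in another. This gives $\sigma(m,m+1)=\theta=\sigma(n,n)$ for some $m,n$, contrary to (6.1). □

For real $p$ and $\xi>0$ let

$$\psi_p(\xi)=\frac{\xi^p-1}{p}\quad(p\ne0),\qquad\psi_0(\xi)=\log\xi.$$

For a signpost sequence $d$ as in (1.3), let $M_{p,d}$ be the method defined by (1.2) with

$$\Delta f_e(n)=\psi_p\big(d(n)/w_e\big).$$

The methods $M_{0,d}$ are the biproportional divisor methods. For $p=1$ and $d(n)=n-\frac12$ one minimizes $\sum_e(x_e-w_e)^2/w_e$, the least squares criterion of Deming and Stephan (1940).

**Theorem 6.2** *A method is anonymous, balanced, coherent, exact, complete, pervious, and homogeneous if and only if it equals $M_{p,d}$ for a real $p$ and a signpost sequence $d$. Both $p$ and $d$ are unique. Such a method is a biproportional divisor method if and only if both $2\times2$ permutation matrices are fair for $\begin{pmatrix}1&2\\2&4\end{pmatrix}$.*

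**Proof.** **1.** By (1.3), the function $\psi_p(d(n)/w)$ meets the conditions of Theorem 6.1, with $w_0=d(1)/d(2)$. Moreover $\psi_p(\xi/\lambda)=\lambda^{-p}\psi_p(\xi)+\psi_p(1/\lambda)$. So passing from $W$ to $\lambda W$ changes $F$ on the feasible set by a positive factor and an additive constant. Hence $M_{p,d}$ has all seven properties.

**2.** Let $M$ have the seven properties. Take $\sigma$ from Theorem 6.1 with $\sigma(1,1)=0$, and put $\varphi(w)=\sigma(w,1)$. By homogeneity, the signpost map $\sigma(\lambda w,n)-\varphi(\lambda)$ also defines $M$. Both maps are normalized with group $\mathbb R$, since their values include a nondegenerate interval.

The order-preserving automorphisms of $(\mathbb R,+)$ are the multiplications by positive numbers. So Lemma 3.1 gives $\eta(\lambda)>0$ with

$$\sigma(\lambda w,n)=\varphi(\lambda)+\eta(\lambda)\,\sigma(w,n)\qquad\forall\,\lambda,w>0,\ n\ge1. \tag{6.3}$$

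Subtracting the case $n=1$ from the case $n=2$ shows that

$$\eta(\lambda)=\frac{\sigma(\lambda,2)-\sigma(\lambda,1)}{\sigma(1,2)}\qquad\text{and}\qquad\eta(\lambda w)=\eta(\lambda)\eta(w).$$

Thus $\eta$ is continuous and multiplicative, so $\eta(\lambda)=\lambda^{-p}=1+p\,\psi_p(1/\lambda)$ for some real $p$.

For $n=1$, equation (6.3) reads $\varphi(\lambda w)=\varphi(\lambda)+\lambda^{-p}\varphi(w)$. If $p=0$, the continuous function $\varphi$ is a multiple of the logarithm. If $p\ne0$, interchanging $\lambda$ and $w$ gives $\varphi(w)(\lambda^{-p}-1)=\varphi(\lambda)(w^{-p}-1)$. In both cases $\varphi(\lambda)=\kappa\,\psi_p(1/\lambda)$ with a constant $\kappa$.

**3.** Choose $\theta$ as in (6.2). For $n\ge2$ we have $\sigma(n,n)\le\theta\le\sigma(n-1,n)$, so $\sigma(d(n),n)=\theta$ for some $d(n)\in[n-1,n]$. Likewise $\sigma(1,1)\le\theta\le\sigma(w_0,1)$ gives $d(1)>0$ with $\sigma(d(1),1)=\theta$. Applying (6.3) to the weight $d(n)$ and the factor $w/d(n)$, we obtain

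$$\sigma(w,n)=\theta+(\kappa+p\theta)\,\psi_p\big(d(n)/w\big).$$

Since $d(2)<d(4)$ and $\sigma(1,2)<\sigma(1,4)$, the factor $\kappa+p\theta$ is positive. Now $\sigma(1,1)\le\theta$ yields $d(1)\le1$, and (6.1) yields the last condition in (1.3). Hence $d$ is a signpost sequence and $M=M_{p,d}$.

**4.** If $M_{p,d}=M_{p',d'}$, then Lemma 3.1 gives constants $A$ and $B>0$ with

$$\psi_p(d(n)/w)=A+B\,\psi_{p'}(d'(n)/w)\qquad\forall\,w,n.$$

Differentiation in $w$ gives $(d(n)/w)^p=B\,(d'(n)/w)^{p'}$, whence $p=p'$. The two equations show that $d(n)/d'(n)$ does not depend on $n$. This ratio tends to $1$, so $d=d'$.

Finally, for the stated $2\times2$ weights the values of $F$ at the two permutation matrices agree if $p=0$. If $p\ne0$ they differ by $d(1)^p(1-2^{-p})^2/p\ne0$. □

## 7 Noncommutative methods

We close by showing that neither perviousness nor completeness can be omitted in Section 6, even for homogeneous methods.

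Let $G$ be the group of increasing affine maps of $\mathbb R$ under composition. Put $g<g'$ if $g(\xi)<g'(\xi)$ for all large $\xi$, so that slopes are compared first and intercepts second. This is an ordered group.

**Example 7.1**

Let $T=(0,\infty)$ and $\mu=\infty$, and define

$$s(w,1):\ \xi\mapsto\frac\xi2-\log w,\qquad s(w,n):\ \xi\mapsto\xi+\log\frac{\sqrt{n(n-1)}}{w}\quad(n\ge2).$$

When the multipliers are translations, (2.1) describes biproportional apportionment with geometric rounding, which gives every cell at least one seat. By Theorem 2.2, $M_s$ agrees with that classical rule wherever the latter has a solution. It extends the rule coherently to all other problems.

The method $M_s$ has three of the properties of Section 6.

- It is homogeneous. A factor $\lambda$ in the weights multiplies all signposts from the left by one translation, which the row multipliers absorb.
- It is exact. The identity multipliers fit an integer weight matrix, with strict inequalities throughout.
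- It is complete by Theorem 2.2 (ii). The slope of a cycle gain does not depend on the weights, and its intercept depends on them continuously.

After normalization, however, the claims $a=(2,1)$ and $a'=(1,2)$ have the signposts $\xi\mapsto\xi-\log2$ and $\xi\mapsto2\xi+\frac12\log2$. The element (5.2) is $\xi\mapsto\xi-\frac12\log2$, which lies below the identity. So the matrix $x$ of (5.1) is not fair. For row sums and column sums $1,2,2$,

$$W=\begin{pmatrix}0&2&1\\2&0&1\\1&1&0\end{pmatrix}\quad\text{has the unique solution}\quad\begin{pmatrix}0&1&0\\0&0&2\\1&1&0\end{pmatrix}.$$

The problem is symmetric, and its solution is not. By Theorem 5.1 there is a weight matrix on which no real separable objective function, convex or otherwise, reproduces this method for all margins. □

**Example 7.2**

With the same $T$, $\mu$, and $G$, let

$$s(w,n):\ \xi\mapsto\frac{(n-\frac12)\,\xi+1}{w}.$$

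The method $M_s$ is homogeneous and exact by the arguments of Example 7.1, with a dilation in place of the translation. It is pervious, since $s(w,1)>s(1,2)$ for $w<\frac13$.

After normalization the claims $(2,1)$ and $(1,2)$ have the signposts $\xi\mapsto\xi/2$ and $\xi\mapsto3\xi-2$, which do not commute. So this method also fails all conditions of Theorem 5.1, and by Theorem 6.1 it is not complete. □
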